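# The exact efficiency bound for the Cox regression coefficient when the mechanism behind ties is unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard treatments of tied failure times in Cox regression each rest on a model for the mass points of the failure distribution. We assume proportional hazards only off the mass points, whose locations are unknown and whose masses may depend on the covariates in any way. Baer (2026) conjectured that the Cox estimator computed after discarding ties is efficient in this model. We derive the exact local minimax bound for $n$ observations and at most $k=o(n\log n)$ mass points. The bound is the infimum, over influence functions, of a standard error term plus $k/(2n\log k)$ times an explicit norm, and a data-driven estimator attains it. The conjecture holds when $k=o(\sqrt n)$ and fails beyond that range. The information bound remains attainable exactly when $k=o(\sqrt n\log n)$, by giving ties signed weights. Uniform consistency is possible exactly when $k=o(n\log n)$. If infinitely many mass points are allowed, the information bound is still finite, yet every estimator converges arbitrarily slowly at some fixed distribution.

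## 1 Introduction

Suppose that a failure time is observed subject to right censoring, together with a vector of covariates. When failure is continuous, the coefficient in the model of Cox (1972) is a log hazard ratio. Its partial likelihood estimator is asymptotically normal (Tsiatis, 1981; Andersen and Gill, 1982) and semiparametrically efficient (Begun et al., 1983).

When the failure distribution also has mass points, the model must say what happens at them. Cox (1972) took the odds to be proportional, Kalbfleisch and Prentice (1973) used the complementary log-log form, and Prentice and Kalbfleisch (2003) took the discrete hazards to be proportional. Baer (2026) recently found the efficient score under the first choice and proved that Cox's exact estimator is efficient when there are finitely many mass points.

All three choices use one coefficient on and off the mass points, although the two kinds of failure can have different causes. Baer (2026, Section 7) therefore raised the model in which the mass points vary freely. On the basis of preliminary work, he conjectured that it is then efficient to discard the ties. The difficulty is that the mass points are not labelled. A mass point that produces exactly one failure looks like a continuous failure.

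The closest work on this difficulty is that of Saha and Ramdas (2025). They estimate functionals of the continuous part of a mixed distribution from the unrepeated observations, and they obtain root-$n$ rates under a lower bound on the atom masses. In large-alphabet problems, linear combinations of repeat counts are known to gain a logarithmic factor over naive estimators (Valiant and Valiant, 2011; Jiao et al., 2015; Wu and Yang, 2016). Polyanskiy and Wu (2019) relate such estimators to lower bounds by convex duality. We borrow both ideas. Those papers determine risks up to constant or logarithmic factors, whereas an efficiency theory needs the constant. Our risk criterion and the form of our bound come from robust estimation (Huber, 1968; Rieder, 1994) and optimal recovery (Donoho, 1994).

This paper has three main results. First, we derive a lower bound, with its exact constant, that covers the regime dominated by sampling error, the regime dominated by hidden mass points, and the transition between them. Second, we settle the conjecture and give a simple estimator that is efficient over the largest possible range of $k$. Third, we attain the lower bound uniformly over the model. Section 2 defines the model, Section 3 states the bound, and Section 4 treats estimation. All proofs are in the Supplementary Material at the end.

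## 2 Background

### 2.1 The model

We observe $n$ independent copies of $O=(L,X,\Delta)\sim P$. Here $L\in\mathbb R^p$ is the covariate, $X\in(0,\tau]$ is the follow-up time, and $\Delta$ indicates failure. Write $Y(t)=I(X\ge t)$, and let $E_n$ denote the sample mean. Define
$$
\mu_t=P(X=t,\Delta=1),\qquad \mathcal J(P)=\{t:\mu_t>0\},\qquad \Delta^\circ=\Delta\, I\{X\notin\mathcal J(P)\}.
$$
The continuous failures have the subprobability law $\nu(f)=E\{\Delta^\circ f(X,L)\}$.

**Definition 1.** The *Cox model with unrestricted ties* $\mathcal M$ consists of those $P$ for which there are $\beta\in\mathbb R^p$ and a continuous nondecreasing $\Lambda$ such that, for all bounded measurable $f$,
$$
\nu(f)=\int_{(0,\tau]}E\{Y(t)e^{\beta^\top L}f(t,L)\}\,d\Lambda(t).\tag{1}
$$

Thus the observed failure hazard off $\mathcal J(P)$ is $e^{\beta^\top \ell}d\Lambda(t)$. The hazard on $\mathcal J(P)$, the censoring, and the covariate distribution are unrestricted.

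**Example 1** (Models for ties). The three models named in Section 1 all satisfy (1).

**Example 2** (Scheduled assessments). In progression-free survival, progression is detected at visits and death is recorded continuously. If the visits fall on a countable set of times, then (1) restricts the deaths between visits and leaves progression unmodelled.

For a bounded function $\psi(t,\ell)$, define the risk set mean
$$
\bar\psi(t;b)=\frac{E\{Y(t)e^{b^\top L}\psi(t,L)\}}{E\{Y(t)e^{b^\top L}\}},\qquad \bar\psi(t)=\bar\psi(t;\beta).
$$
Let $\bar\psi_n(t;b)$ be its sample analogue, with $0/0=0$. For $\psi=\ell$ we write $\bar L$. The information matrix is $\mathcal I=\nu\{(\ell-\bar L)(\ell-\bar L)^\top\}$. Fix a constant $K$.

**Assumption 1.** $|L|\le K$ almost surely, $|\beta|<K$, $P(X=\tau)>1/K$, and the eigenvalues of $\mathcal I$ exceed $1/K$.

Under this assumption $\beta$ is identified and $\Lambda(\tau)\le Ke^{K^2}$. For $k\le\infty$, let $\mathcal M_k$ contain the $P\in\mathcal M$ that satisfy Assumption 1 and have at most $k$ mass points.

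Neighbourhoods refer to $\operatorname{dist}(P,P')=\|P-P'\|_{\rm TV}+|\beta-\beta'|$. The measures $\nu$ and $\nu'$ are the restrictions of $P$ and $P'$ to the same event $\{\Delta=1,\ X\notin\mathcal J(P)\cup\mathcal J(P')\}$, so
$$
\|\nu-\nu'\|_{\rm TV}\le\|P-P'\|_{\rm TV}.\tag{2}
$$
Hence $\mathcal I$ is Lipschitz in this distance on $\mathcal M_\infty$. So is $\bar\psi(t)$, uniformly in $t$.

### 2.2 The classical bound

By (1), the process $M(t)=\Delta^\circ I(X\le t)-\int_0^tYe^{\beta^\top L}d\Lambda$ is a martingale. Put
$$
S_{\rm eff}=\int\{L-\bar L(t)\}\,dM(t),
$$
which has variance $\mathcal I$. Multiplying the continuous hazard by $\exp[h^\top\{\ell-\bar L(t)\}]$ gives a submodel with coefficient $\beta+h$ and score $S_{\rm eff}$. Therefore $\mathcal I^{-1}$ is a lower bound for the asymptotic variance of regular estimators.

An analyst who knew $\mathcal J(P)$ could attain this bound by treating failures there as censored. We call $\hat\beta$ *efficient* if
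$$
\hat\beta-\beta=\mathcal I^{-1}E_nS_{\rm eff}+o_P(n^{-1/2}).
$$

## 3 The efficiency bound

We estimate $\theta=c^\top\beta$ for a fixed $c\ne0$. Fix $\alpha\in(0,1/2)$, and let $z_\alpha$ be the upper $\alpha$ quantile of the standard normal law. Following Huber (1968), define
$$
\operatorname{err}_P(\hat\theta,R)=\max\{P(\hat\theta-\theta>R),\ P(\hat\theta-\theta<-R)\}.
$$
We seek the smallest $R$ for which this can be held to $\alpha$. It is the half-length of the best confidence interval with error at most $\alpha$ on each side.

### 3.1 The class of influence functions

Let $\Psi(P)$ be the set of bounded measurable $\psi(t,\ell)$ such that $\bar\psi=0$ almost everywhere for $\Lambda$ and $\nu(\psi\ell)=c$. The candidate influence functions for $\theta$ are the integrals $\int\psi\,dM$ with $\psi\in\Psi(P)$. Their variance is $\|\psi\|_2^2=\nu(\psi^2)$. It is minimized by $\psi_{\rm eff}=c^\top\mathcal I^{-1}(\ell-\bar L)$, with value $\sigma_{\rm eff}^2=c^\top\mathcal I^{-1}c$.

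A second norm measures sensitivity to hidden mass points. For $x=\cos\vartheta$ with $\vartheta\in[0,\pi]$, put
$$
s(x)=\frac{\sin\vartheta}{\vartheta},\qquad\text{so that}\qquad s'(x)=\frac{1-\vartheta\cot\vartheta}{\vartheta^2}.
$$
The last expression is a power series in $\vartheta^2$ with positive coefficients, and it increases from $1/3$ to $\infty$. Thus $s$ is increasing and concave, with $s(-1)=0$, $s(0)=2/\pi$ and $s(1)=1$. Define
$$
\rho(\psi)=\inf\bigl\{\varrho\ge0:\ -\varrho\, s(x)\le\psi\le\varrho\, s(-x)\ \ \nu\text{-a.e., for some }x\in[-1,1]\bigr\}.
$$
Concavity of $s$ makes $\rho$ a norm, and $\|\psi\|_\infty\le\rho(\psi)\le\frac\pi2\|\psi\|_\infty$. If $\psi$ has essential infimum $-b_-<0$ and essential supremum $b_+>0$, then
$$
\rho(\psi)=\frac{\pi b_+b_-}{(b_++b_-)\sin\{\pi b_+/(b_++b_-)\}}.
$$

### 3.2 The bound

For $k=k_n\ge2$, put $u_n=z_\alpha/\sqrt n$ and $v_n=k/(2n\log k)$, and define
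$$
R_n(P)=\inf_{\psi\in\Psi(P)}\left\{\frac{z_\alpha}{\sqrt n}\,\|\psi\|_2+\frac{k}{2n\log k}\,\rho(\psi)\right\}.\tag{3}
$$

**Theorem 1.** *Let $P_0\in\mathcal M_\infty$ have finitely many mass points. Let $k\ge\max\{2,|\mathcal J(P_0)|\}$ satisfy $k=o(n\log n)$. For every $\varepsilon>0$, every $\eta\in(0,1)$, and every sequence of estimators $\hat\theta_n$,*
$$
\liminf_{n\to\infty}\ \sup_{P\in\mathcal M_k,\ \operatorname{dist}(P,P_0)\le\varepsilon}\operatorname{err}_P\{\hat\theta_n,(1-\eta)R_n(P)\}>\alpha .
$$

The proof changes $\beta$ and offsets part of the change in hazard with many small mass points. Their sizes are chosen so that the numbers of pairs, triples and larger ties reveal asymptotically nothing. Theorem 4 below shows that the bound is exact.

Since $\rho(\psi)\ge\|\psi\|_2\ge\sigma_{\rm eff}$ on $\Psi(P)$, and $\rho(\psi_{\rm eff})\le C_0:=\pi K^2|c|$,
$$
(u_n+v_n)\,\sigma_{\rm eff}\le R_n(P)\le u_n\sigma_{\rm eff}+C_0v_n.\tag{4}
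$$
Thus $R_n\asymp n^{-1/2}+k/(n\log n)$. It is equivalent to the classical value $z_\alpha\sigma_{\rm eff}/\sqrt n$ if and only if $k=o(\sqrt n\log n)$.

**Example 3** (Two arms). Let $L\in\{0,1\}$, $c=1$ and $\bar L\equiv1/2$, as in a balanced trial whose arms have the same outcome distribution. Let $m=n\nu(1)$ be the expected number of continuous failures. The elements of $\Psi(P)$ are $a(t)(2\ell-1)$ with $\nu(a)=2$, and a constant $a$ minimizes both norms. Hence
$$
R_n=\frac{2z_\alpha}{\sqrt m}+\frac{\pi k}{2m\log k}.
$$

**Corollary 1.** *Fix $P_0$ as in Theorem 1, and any neighbourhood $\mathcal U$ of it.*

*(a) If $\liminf k/(\sqrt n\log n)>0$, no estimator is efficient uniformly over $\mathcal U\cap\mathcal M_k$.*

*(b) If $\liminf k/(n\log n)>0$, no estimator is consistent uniformly over $\mathcal U\cap\mathcal M_k$.*

*(c) For all estimators $\hat\theta_n$ and all positive $a_n\to0$, there is a fixed $P\in\mathcal U\cap\mathcal M_\infty$ with $\limsup_nP(|\hat\theta_n-\theta|>a_n)\ge\alpha$.*

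Part (c) is an instance of the phenomenon found by Ritov and Bickel (1990), in which an information bound is finite but unattainable.

## 4 Efficient estimation

Let $d_t$ be the number of observed failures at $t$. For $d_t\ge1$, define the mean residual
$$
a_t^\psi(b)=\frac1{d_t}\sum_{i:X_i=t,\ \Delta_i=1}\psi(t,L_i)-\bar\psi_n(t;b).
$$
Given weights $g$ with $g(0)=0$ and $g(1)=1$, let $\hat\beta_g$ minimize over $|b|\le K+1$ the length of
$$
Z_n(b)=\sum_{t:d_t\ge1}g(d_t)\,a_t^{\ell}(b).\tag{5}
$$
Without ties, (5) is the Cox score. The choice $g(d)=d$ is Breslow's approximation.

### 4.1 The Cox estimator after discarding ties

The choice $g(d)=I(d=1)$ treats tied failures as censored. Call the resulting estimator $\hat\beta_{\rm disc}$.

**Theorem 2.** *Uniformly over $\mathcal M_\infty$,*
$$
\hat\beta_{\rm disc}-\beta=\mathcal I^{-1}E_nS_{\rm eff}+O_P\Bigl\{n^{-1}+\sum_t\mu_t(1-\mu_t)^{n-1}\Bigr\}.
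$$
*The remainder is $O_P(k/n)$ on $\mathcal M_k$, and this order is sharp. If $k\to\infty$, $k=o(n)$ and $P_0$ is as in Theorem 1, there are $P_n\in\mathcal M_k$ converging to $P_0$ and a constant $\iota>0$ such that $c^\top$ times the remainder exceeds $\iota k/n$ with $P_n$-probability tending to one.*

Baer's conjecture is therefore true at every $P\in\mathcal M_\infty$ with finitely many mass points. It holds uniformly over $\mathcal M_k$ if and only if $k=o(\sqrt n)$. By Corollary 1(c), it fails at some fixed distributions with infinitely many mass points.

### 4.2 A proposed estimator

Although ties carry no model-based information about $\beta$, they indicate how many untied failures came from mass points. For $D\ge1$ and $x=\cos\vartheta$, define
$$
f_x(\lambda)=\frac{x-\cos\sqrt{4D\lambda+\vartheta^2}}{2D},\qquad g_x(d)=\sum_{j=1}^d\binom djf_x^{(j)}(0).\tag{6}
$$
The weights $g_x$ have mean $f_x(\lambda)$ under the Poisson law with mean $\lambda$.

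Let $\tilde\beta_n=\hat\beta_g$, with $g=\frac\pi2g_0$ and $D=\frac13\log n$. An untied failure has weight $g(1)=1$. A tied pair has total weight $g(2)=2-8D/\pi^2$, which is negative for large $n$.

**Theorem 3.** *Uniformly over $\mathcal M_\infty$,*
$$
\tilde\beta_n-\beta=\mathcal I^{-1}E_nS_{\rm eff}+O_P\Bigl\{n^{-2/3}\log n+\sum_t\min\Bigl(\mu_t,\frac1{n\log n}\Bigr)\Bigr\}.
$$

On $\mathcal M_k$ the sum is at most $k/(n\log n)$. Without knowledge of $k$, the estimator is therefore uniformly efficient when $k=o(\sqrt n\log n)$. It is uniformly consistent, at the optimal rate, when $k=o(n\log n)$. By Corollary 1, neither range can be enlarged.

### 4.3 An estimator that attains the bound

To reach the exact constant, we must also optimize the influence function. Suppose that $-\varrho\,s(x)\le\psi\le\varrho\,s(-x)$ everywhere, with $\varrho>0$. Put
$$
\chi(a)=\frac{a/\varrho+s(x)}{s(x)+s(-x)},\qquad q(a,d)=\varrho\bigl[\chi(a)g_{-x}(d)-\{1-\chi(a)\}g_x(d)\bigr].
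$$
Then $q(a,0)=0$ and $q(a,1)=a$. Define the one-step estimator
$$
\hat\theta_n^*=c^\top\tilde\beta_n+\frac1n\Bigl[\sum_{t:d_t\ge1}q\{a_t^\psi(\tilde\beta_n),d_t\}+\frac{k\varrho x}{2D}\Bigr].\tag{7}
$$
Section B.4 specifies $D$ and chooses $\psi$ by solving a finite-dimensional convex version of (3) on a vanishing fraction of the sample.

**Theorem 4.** *Let $2\le k=o(n\log n)$ and $\eta>0$. There is an estimator of the form (7), depending only on the data and on $k,K,c,\alpha,\eta$, such that*
$$
\limsup_{n\to\infty}\ \sup_{P\in\mathcal M_k}\operatorname{err}_P\{\hat\theta_n^*,(1+\eta)R_n(P)\}<\alpha .
$$

Theorems 1 and 4 together identify (3) as the exact local minimax half-length.

## 5 Discussion

Once the mass points are left unmodelled, a restriction on their number is a substantive assumption. It does not appear in the information bound, yet it decides whether that bound can be reached. Formula (3) shows that $k$ unknown mass points act like a contamination of size proportional to $k/(n\log k)$. The norm $\rho$ takes the place of the gross error sensitivity of robust statistics.

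The results are asymptotic and concern worst cases. The improvement over discarding ties is logarithmic. In the Poisson approximation, a mass point contributes at most $1/e$ expected weighted failures when ties are discarded, and at most $3\pi/(4\log n)$ in absolute value under the proposed weights. The second number is smaller only when $n$ exceeds about 600, and we have not studied finite-sample performance. The exact constant is proved for bounded covariates and for the criterion of Section 3. We do not determine it when $k\asymp n\log n$.

## References

Andersen, P. K. and Gill, R. D. (1982). Cox's regression model for counting processes: a large sample study. *Ann. Statist.* 10, 1100–1120.

Baer, B. R. (2026). Semiparametric efficient estimation of the Cox regression coefficient when there can be ties. arXiv:2608.11399.

Barbour, A. D. and Hall, P. (1984). On the rate of Poisson convergence. *Math. Proc. Cambridge Philos. Soc.* 95, 473–480.

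Begun, J. M., Hall, W. J., Huang, W.-M. and Wellner, J. A. (1983). Information and asymptotic efficiency in parametric–nonparametric models. *Ann. Statist.* 11, 432–452.

Boas, R. P. (1954). *Entire Functions*. Academic Press.

Cox, D. R. (1972). Regression models and life-tables. *J. R. Stat. Soc. B* 34, 187–220.

Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Huber, P. J. (1968). Robust confidence limits. *Z. Wahrsch. Verw. Gebiete* 10, 269–278.

Jiao, J., Venkat, K., Han, Y. and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Trans. Inform. Theory* 61, 2835–2885.

Kalbfleisch, J. D. and Prentice, R. L. (1973). Marginal likelihoods based on Cox's regression and life model. *Biometrika* 60, 267–278.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

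Prentice, R. L. and Kalbfleisch, J. D. (2003). Mixed discrete and continuous Cox regression model. *Lifetime Data Anal.* 9, 195–210.

Rieder, H. (1994). *Robust Asymptotic Statistics*. Springer.

Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Saha, A. and Ramdas, A. (2025). Density estimation with atoms, and functional estimation for mixed discrete-continuous data. arXiv:2508.01706.

Tsiatis, A. A. (1981). A large sample study of Cox's regression model. *Ann. Statist.* 9, 93–108.

Valiant, G. and Valiant, P. (2011). The power of linear estimators. *Proc. 52nd IEEE FOCS*, 403–412.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 100–113.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inform. Theory* 62, 3702–3720.

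# Supplementary Material

Functions of $\ell$ are defined on $|\ell|\le K$. Constants $C$ may change from line to line and do not depend on $n$, $k$ or $D$.

## A Proofs for Section 3

In this section $\nu$, $\Lambda$, $\Delta^\circ$, $M$ and the norms refer to $P_0$, and $w(\ell)=e^{\beta_0^\top\ell}$.

### A.1 A least favourable direction

The norm dual to $\rho$ is
$$
\rho^*(r)=\sup_{\rho(\psi)\le1}\nu(\psi r)=\max_{|x|\le1}\bigl[s(-x)\,\nu\{\max(r,0)\}+s(x)\,\nu\{\max(-r,0)\}\bigr].
$$
It satisfies $\rho^*(r)\le\|r\|_2$. Put $R(u,v)=\inf_{\psi\in\Psi(P_0)}\{u\|\psi\|_2+v\rho(\psi)\}$.

**Lemma 1.** *Let $u,v\ge0$ with $u+v=1$. Let $\omega$ be the supremum of $c^\top h$ over all decompositions*
$$
h^\top\ell+a(t)=r_1+r_2,\qquad \|r_1\|_2\le u,\qquad\rho^*(r_2)\le v,
$$
*with $a,r_1,r_2$ bounded. Then $R(u,v)\le\omega$.*

*Proof.* If $v=0$, take $r_1=\psi_{\rm eff}/\sigma_{\rm eff}$, for which $c^\top h=\sigma_{\rm eff}=R(1,0)$.

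Let $v>0$. The sums $r_1+r_2$ obeying the two norm constraints form a symmetric convex subset $\mathcal C$ of $L^\infty(\nu)$. It contains every bounded $r$ with $\|r\|_2\le1$, since $r=ur+vr$. On the subspace of functions $r=h^\top\ell+a(t)$, the linear functional $c^\top h=\nu(\psi_{\rm eff}r)$ is at most $\omega<\infty$ on $\mathcal C$.

By the Hahn–Banach theorem, it extends to $L^\infty(\nu)$ with the same bound on $\mathcal C$. The extension is $L^2$-bounded, so it equals $\nu(\psi\,\cdot)$ for some $\psi\in L^2(\nu)$, and
$$
u\|\psi\|_2+v\sup_{\rho^*(r)\le1}\nu(\psi r)\le\omega .
$$
The unit ball of $\rho$ is convex and closed in $L^2(\nu)$, so the supremum is $\rho(\psi)$ by the bipolar theorem. In particular $\psi$ is bounded. Agreement on the subspace says that $\psi\in\Psi(P_0)$. ∎

### A.2 Perturbations within the model

**Lemma 2.** *Let $\phi=\exp\{h^\top\ell+a(t)\}-1$ with $a$ bounded and $\|\phi\|_\infty\le1$. Let $t_j$ be finitely many distinct times with $P_0(X=t_j)=0$, and let $\gamma_j(\ell)\ge0$ be bounded. Put*
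$$
H(t,\ell)=\int_0^t\phi\,w\,d\Lambda+\sum_{t_j\le t}\gamma_j(\ell).
$$
*Then*
$$
P(f)=E_0\bigl[f(O)e^{-H(X,L)}\{1+\Delta^\circ\phi(X,L)\}\bigr]+\sum_jE_0\bigl[f(L,t_j,1)Y(t_j)e^{-H(t_j-,L)}\{1-e^{-\gamma_j(L)}\}\bigr]\tag{8}
$$
*defines a distribution in $\mathcal M$ with coefficient $\beta_0+h$ and $\mathcal J(P)\subset\mathcal J(P_0)\cup\{t_j\}$. Moreover, $\|P-P_0\|_{\rm TV}\le C(\|\phi\|_\infty+\sum_j\|\gamma_j\|_\infty)$.*

*Proof.* Take $f=Y(t)F(L)$. By (1), the term containing $\phi$ and the sum over $j$ add up to
$$
E_0\bigl[F(L)Y(t)\{e^{-H(t-,L)}-e^{-H(X,L)}\}\bigr].
$$
Hence $P\{Y(t)F(L)\}=E_0\{Y(t)F(L)e^{-H(t-,L)}\}$. Letting $t\downarrow0$ shows that $P$ is a probability measure.

Its continuous failure law is $e^{-H}(1+\phi)\nu$. Comparison with the at-risk law just computed gives (1), with coefficient $\beta_0+h$ and baseline $e^a\,d\Lambda$. The remaining claims are read off from (8). ∎

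### A.3 Mass points that differ only in their singletons

For a measure $G$ on $(0,\infty)$, write $G[d]=\int e^{-\lambda}\lambda^d/d!\;dG(\lambda)$.

**Lemma 3.** *Fix $x\in(-1,1)$ and $\iota\in(0,1/9)$. For all large $D$ there are finite measures $G_x$ and $\tilde G_x$ on $(0,\infty)$ with the following properties.*

*(a) Their total masses are at most $D\{s(x)+s'(x)(1-x)\}+1$ and $D\{s(x)-s'(x)(1+x)\}+1$, respectively.*

*(b) Their first three moments are at most $C$, and $\int\lambda\,d(G_x-\tilde G_x)=1$.*

*(c) $\bigl(G_x[1]-\tilde G_x[1]-1\bigr)^2+\sum_{d\ge2}\bigl(G_x[d]^{1/2}-\tilde G_x[d]^{1/2}\bigr)^2\le Ce^{-(1-9\iota)D}$.*

*Proof.* **An interpolation formula.** We first derive a formula of the Riesz–Boas type (Boas, 1954, Chapter 11). Let $x=\cos\vartheta$ and $B(z)=\sin\sqrt{z+\vartheta^2}/\sqrt{z+\vartheta^2}$. The zeros of $B$ are $z_j=j^2\pi^2-\vartheta^2$ for $j\ge1$, and
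$$
B'(z_j)=\frac{(-1)^j}{2j^2\pi^2},\qquad B(0)=s(x),\qquad \frac{B'(0)}{B(0)}=-\frac{s'(x)}2 .
$$
Let $F$ be entire with $|F(z)|\le Ce^{|\operatorname{Im}\sqrt z|}$. On the circles $|z+\vartheta^2|=(N+\frac12)^2\pi^2$, the function $F(z)/\{z^2B(z)\}$ is $O(|z|^{-3/2})$. Its residues therefore sum to zero, which gives
$$
F'(0)+\tfrac12s'(x)F(0)=\sum_{j\ge1}\omega_jF(z_j),\qquad \omega_j=(-1)^{j+1}\frac{2j^2\pi^2s(x)}{z_j^2}.\tag{9}
$$
The choices $F=1$ and $F=-\cos\sqrt{z+\vartheta^2}$ yield
$$
\sum_j\omega_j=\tfrac12s'(x),\qquad\sum_j|\omega_j|=\tfrac12\{s(x)-xs'(x)\}.\tag{10}
$$

**The measures.** Let $\Omega$ be the square of the characteristic function of a smooth even density supported in $[-\iota/2,\iota/2]$. Then $\Omega(0)=1$ and $|\Omega(y)|\le e^{\iota|\operatorname{Im}y|}$. On the real line, $0\le\Omega\le1$ and $\Omega$ decreases faster than any power.

Let $\Gamma$ be the signed measure with mass $4D\omega_j\Omega(\sqrt{z_j})$ at $z_j/(4D)$. Let $G_x$ and $\tilde G_x$ be its positive and negative parts, each increased by the measure $(1+\lambda)^{-5}d\lambda$. Then (10) gives (a). Also $\int\lambda^jd|\Gamma|\le C_jD^{1-j}$ for every $j\ge0$.

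Apply (9) to $F(z)=\{\cos(\xi\sqrt{z/(4D)})-1\}\,\Omega(\sqrt z)$. This gives
$$
\int\{\cos(\xi\sqrt\lambda)-1\}\,d\Gamma(\lambda)=-\xi^2/2\qquad\text{for }|\xi|\le2(1-\iota)\sqrt D.\tag{11}
$$
Two derivatives at $\xi=0$ give $\int\lambda\,d\Gamma=1$, which completes (b).

**The Poisson mixtures.** For $d\ge1$, let $p_d(y)=e^{-y^2}y^{2d}/d!$ and $\hat p_d(\xi)=\int p_d(y)e^{i\xi y}dy$. Shifting the contour to $\operatorname{Im}y=\xi/4$ gives
$$
|\hat p_d(\xi)|\le e^{-\xi^2/8}\int_{\mathbb R}p_d\bigl(\sqrt{y^2+\xi^2/16}\bigr)\,dy\le3e^{-\xi^2/8}.
$$
For the last step, bound the integrand by one on $|y|\le1$ and substitute $\lambda=y^2+\xi^2/16$ elsewhere.

Since $p_d(0)=0$ and $p_d''(0)/2=I(d=1)$, Fourier inversion gives
$$
\Gamma[d]-I(d=1)=\frac1{2\pi}\int\hat p_d(\xi)\Bigl[\int\{\cos(\xi\sqrt\lambda)-1\}\,d\Gamma+\frac{\xi^2}2\Bigr]d\xi .
$$
The bracket vanishes on the interval in (11) and is $O(D+\xi^2)$ outside it. Hence, uniformly in $d$,
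$$
|\Gamma[d]-I(d=1)|\le CDe^{-(1-\iota)^2D/2}.\tag{12}
$$

By Jensen's inequality for the gamma law, both $G_x[d]$ and $\tilde G_x[d]$ are at least $(d+2)^{-5}$. Put $d_0=\lceil e^{\iota D}\rceil$. By (12), the terms of (c) with $d\le d_0$ total at most
$$
Cd_0^6D^2e^{-(1-\iota)^2D}\le Ce^{-(1-9\iota)D}.
$$
For the other terms, fix an integer $j\ge1/\iota$. Markov's inequality for the $j$th factorial moment of the Poisson law bounds their total by
$$
\sum_{d>d_0}|\Gamma[d]|\le\int(2\lambda/d_0)^j\,d|\Gamma|\le Ce^{-D}.\qquad∎
$$

### A.4 Proof of Theorem 1

We use the Campbell and Mecke formulas and the marking theorem for Poisson processes (Last and Penrose, 2017). Write $\operatorname{Hel}^2(Q,Q')=\int(\sqrt{dQ}-\sqrt{dQ'})^2$. Poisson processes with finite intensities $Q$ and $Q'$ have Hellinger affinity $\exp\{-\operatorname{Hel}^2(Q,Q')/2\}$. Their total variation distance therefore tends to zero when $\operatorname{Hel}^2(Q,Q')$ does.

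Suppose that the theorem fails. Pass to a subsequence on which the supremum in the theorem is at most $\alpha+o(1)$ and $(u_n,v_n)/(u_n+v_n)\to(u,v)$.

**Step 1: the separation.** Take $\psi\in\Psi(P_0)$, modified on null sets so that its bounds and its centring hold everywhere. For $P$ near $P_0$, subtract the risk set mean of $\psi$ under $P$. Then add the linear combination of the components of $\ell-\bar L_P$ that restores the normalization. The result lies in $\Psi(P)$ and is uniformly within $C\operatorname{dist}(P,P_0)$ of $\psi$. With (2), this shows that
$$
R_n(P)\le(u_n+v_n)\{R(u,v)+o(1)\}\quad\text{as }n\to\infty\text{ and }P\to P_0.\tag{13}
$$

By Lemma 1, choose $r=h^\top\ell+a(t)=r_1+r_2$ with $\|r_1\|_2\le u$, $\rho^*(r_2)\le v$ and $c^\top h\ge(1-\eta/4)R(u,v)$. We may assume that the decomposition holds everywhere, with $r_1=0$ if $u=0$ and $r_2=0$ if $v=0$. Put
$$
\delta=2(1-\eta/2)(u_n+v_n),\qquad\phi^0=0,\qquad\phi^1=e^{\delta r}-1 .
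$$
Since $k=o(n\log n)$, we have $\delta\to0$.

If $v>0$, fix a small $\iota>0$ and write
$$
\phi^1=\delta(r_0+r_+-r_-)\tag{14}
$$
in the following way.

- When $u>0$, let $r_\pm=\max(\pm r_2,0)+\iota$, and let (14) define $r_0$.
- When $u=0$, let $r_0=0$ and $r_-=\max(-r_2,0)+\iota$, and let (14) define $r_+$.

In both cases $r_0\to r_1$ and $r_\pm\to\max(\pm r_2,0)+\iota$ uniformly. Also $\sqrt n\,\delta\|r_0\|_\infty=O(1)$, $k\to\infty$ and $n\delta=O(k)$.

If $v=0$, let $r_0=\phi^1/\delta$. We then add no mass points, and all terms indexed by $\sigma$ below are omitted.

**Step 2: two priors.** Let $m_\pm=\lim\nu(r_\pm)>0$, and let $x$ maximize $m_+s(-x)+m_-s(x)$. The maximum is at most $v+2\iota$. Since $s'(-1+)=\infty$ and $s'(1)$ is finite, $x$ is interior and
$$
m_+s'(-x)=m_-s'(x).\tag{15}
$$
Put $D=(1+\eta/4)\log k$ and $\bar n=n+n^{2/3}$. For the hypothesis $i\in\{0,1\}$ and the type $\sigma\in\{+,-\}$, define measures $\Pi_\sigma^i$ by
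$$
(\Pi_+^0,\Pi_+^1)=(G_{-x},\tilde G_{-x}),\qquad(\Pi_-^0,\Pi_-^1)=(\tilde G_x,G_x).
$$
Let $\bar\lambda_\sigma^i$ be the first moment of $\Pi_\sigma^i$, and put
$$
\bar H^i(t,\ell)=\int_0^t\Bigl(\phi^i+\delta\sum_\sigma\bar\lambda_\sigma^ir_\sigma\Bigr)w\,d\Lambda,\qquad \zeta_\sigma(t)=E_0\bigl\{Y(t)\,w(L)\,r_\sigma(t,L)e^{-\bar H^0(t,L)}\bigr\}.
$$
Then $\bar H^i=O(\delta)$, and $\zeta_\sigma$ is bounded away from zero and infinity. By Lemma 3(b) and (14),
$$
\bar H^1-\bar H^0=\delta\int_0^tr_0w\,d\Lambda=O(n^{-1/2}).\tag{16}
$$

Under hypothesis $i$, draw points $(t_j,\lambda_j,\sigma_j)$ from a Poisson process with intensity $\bar n\delta\,\zeta_\sigma(t)\,d\Lambda(t)\,d\Pi_\sigma^i(\lambda)$. Because $\Lambda$ is continuous, the $t_j$ are almost surely distinct and satisfy $P_0(X=t_j)=0$. Let $P$ be given by Lemma 2 with $\phi=\phi^i$ and
$$
\gamma_j(\ell)=\frac{\lambda_j\,w(\ell)\,r_{\sigma_j}(t_j,\ell)}{\bar n\,\zeta_{\sigma_j}(t_j)} .
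$$
Its coefficient is $\beta_0$ if $i=0$ and $\beta_0+\delta h$ if $i=1$. The prior mean of $\operatorname{dist}(P,P_0)$ is $O(\delta)$.

We next count the new mass points using Lemma 3(a). The terms containing $s'$ cancel by (15). Under either hypothesis, the expected count is therefore at most
$$
\bar n\delta D\{v+2\iota+o(1)\}=k(1-\eta/2)(1+\eta/4)\{1+2\iota/v+o(1)\}.
$$
Choose $\iota$ so small that this is eventually below $(1-\eta/8)k$ and that $(1-9\iota)(1+\eta/4)>1$. Then $P\in\mathcal M_k$ with prior probability tending to one, and
$$
\bar n\delta\,e^{-(1-9\iota)D}\to0.\tag{17}
$$

**Step 3: removing the effect of the prior on the risk sets.** Give the statistician a Poisson process with intensity $\bar nP$. It contains an independent sample of size $n$ with probability tending to one. Let $\mathbb E$ denote prior expectation. By Campbell's formulas, uniformly in $(t,\ell)$,
$$
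\mathbb EH(t,\ell)=\bar H^i(t,\ell),\qquad\operatorname{Var}H(t,\ell)\le C\delta/n,\tag{18}
$$
and the same holds for $H(t-,\ell)$.

Define the finite measure
$$
Q(f)=E_0\bigl[f(O)e^{-\bar H^i(X,L)}\{1+\Delta^\circ\phi^i(X,L)\}\bigr]+\sum_jE_0\bigl[f(L,t_j,1)Y(t_j)e^{-\bar H^0(t_j,L)}\gamma_j(L)\bigr].
$$
Since $H\ge-C\delta$, comparison with (8) term by term gives
$$
\operatorname{Hel}^2(P,Q)\le CE_0\{(H-\bar H^i)^2(X,L)\}+C\sum_jE_0\Bigl(\gamma_j(L)\bigl[\{H(t_j-,L)-\bar H^0(t_j,L)\}^2+\gamma_j(L)^2\bigr]\Bigr).
$$
The quantity $H(t_j-,L)$ does not involve the $j$th point's own jump. The Mecke formula, (16), (18) and Lemma 3(b) therefore give $\bar n\,\mathbb E\operatorname{Hel}^2(P,Q)=O(\delta)\to0$. We may replace the intensity $\bar nP$ by $\bar nQ$.

**Step 4: comparing the mixtures.** Under $\bar nQ$, the $j$th new mass point produces a Poisson number of failures with mean $\lambda_j$. Their covariates are independent, with a law that depends on $(t_j,\sigma_j)$ but not on $i$ or $\lambda_j$. By the marking theorem, the data averaged over the prior are a function of two independent Poisson processes.

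The first process consists of the new clusters of size $d\ge2$, labelled by type. The squared Hellinger distance between its two intensities is at most
$$
C\bar n\delta\sum_\sigma\sum_{d\ge2}\bigl(\Pi_\sigma^0[d]^{1/2}-\Pi_\sigma^1[d]^{1/2}\bigr)^2 .
$$
This tends to zero by Lemma 3(c) and (17).

The second process consists of all other observations, including the new singletons. Its intensity is $\bar nF_i\,dP_0$, where, with all functions evaluated at $(X,L)$,
$$
F_i=e^{-\bar H^i}(1+\Delta^\circ\phi^i)+\Delta^\circ\delta\,e^{-\bar H^0}\sum_\sigma\Pi_\sigma^i[1]\,r_\sigma .
$$
Here $F_0\to1$ uniformly. By (14) and Lemma 3(c),
$$
F_1-F_0=(e^{-\bar H^1}-e^{-\bar H^0})(1+\Delta^\circ\phi^1)+\Delta^\circ\delta\,e^{-\bar H^0}\bigl\{r_0+O(e^{-(1-9\iota)D/2})\bigr\}.
$$
Now use (16) and (17). If $u=0$, then $\sqrt{\bar n}(F_1-F_0)\to0$ uniformly. If $u>0$, it converges uniformly to
$$
\frac{2(1-\eta/2)z_\alpha}{u}\int r_1\,dM .
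$$
In both cases the limit has $L^2(P_0)$ norm $V\le2(1-\eta/2)z_\alpha$.

The log likelihood ratio of the second process is $\sum\log(F_1/F_0)-\bar nE_0(F_1-F_0)$, where the sum runs over its points. A second-order expansion shows that it converges under hypothesis 0 to $N(-V^2/2,V^2)$. By the Neyman–Pearson lemma, the two error probabilities of any test have a sum of at least
$$
2\{1-\Phi(V/2)\}-o(1),\qquad\text{where}\quad 2\{1-\Phi(V/2)\}>2\alpha,\tag{19}
$$
and $\Phi$ is the standard normal distribution function.

**Step 5: conclusion.** By (13), $\delta c^\top h/2>(1-\eta)R_n(P)$ with prior probability tending to one. Consider the test that rejects hypothesis 0 when $\hat\theta_n>c^\top\beta_0+\delta c^\top h/2$. Its error probabilities have a sum of at most $2\alpha+o(1)$, which contradicts (19). ∎

### A.5 Proof of Corollary 1

(a) The classes are nested, so we may assume $k\asymp\sqrt n\log n$. By (4), for small $\eta$ we have $(1-\eta)R_n(P)\ge u_n\sigma_{\rm eff}(P)$ for all $P$ and all large $n$. A uniformly efficient estimator has error at most $\alpha+o(1)$ at this radius, by the Berry–Esseen theorem. This contradicts Theorem 1.

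(b) Uniform consistency gives $a_n\to0$ with $\sup_PP(|\hat\theta_n-\theta|>a_n)\to0$. Apply Theorem 1 with some $k'\to\infty$ such that $k'=o(n\log n)$ and $k'/(a_nn\log n)\to\infty$.

(c) Shrink $\mathcal U$ to a closed ball on which the strict inequalities of Assumption 1 persist. Suppose that $P_j$ lies in its interior and has finitely many mass points. For any $\varepsilon_j>0$, Theorem 1 with $k'$ as in (b) gives $n_j>n_{j-1}$ and $P_{j+1}$ with finitely many mass points such that
$$
\operatorname{dist}(P_{j+1},P_j)\le\varepsilon_j,\qquad P_{j+1}\{|\hat\theta_{n_j}-\theta(P_{j+1})|>2a_{n_j}\}>\alpha .
$$
Choose the radii recursively so that the sequence stays in the interior of $\mathcal U$ and
$$
\sum_{i>j}\varepsilon_i\le\min\{a_{n_j}/|c|,\ n_j^{-2}\}.
$$
Then $P_j$ converges in total variation to some $P$, and the coefficients converge. By (2), the continuous failure laws and the baseline measures also converge in total variation. Thus (1) passes to the limit and $P\in\mathcal M_\infty$. Finally, $P\{|\hat\theta_{n_j}-\theta(P)|>a_{n_j}\}\ge\alpha-1/n_j$. ∎

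## B Proofs for Section 4

Stochastic orders in this section are uniform over $P\in\mathcal M_\infty$ and over deterministic $\psi$ bounded by a fixed constant. Suprema in $b$ are over $|b|\le K+1$. Let $N_\lambda$ denote a Poisson variable with mean $\lambda$.

### B.1 The weights

**Lemma 4.** *The weights (6) satisfy $g_x(0)=0$, $g_x(1)=s(x)$ and $Eg_x(N_\lambda)=f_x(\lambda)$. Moreover, $\sup_{x,d}|g_x(d)|\le Ce^{D/2}$.*

*Proof.* The number $g_x(d)$ is the $d$th derivative at zero of the entire function $e^zf_x(z)$. This gives the three identities.

For the bound, let $z=de^{i\varphi}$ with $|\varphi|\le\pi$, and put $y=|\operatorname{Im}\sqrt z|=\sqrt d\,|\sin(\varphi/2)|$. Then $\operatorname{Re}z=d-2y^2$. Since $(\operatorname{Im}\sqrt z)^2=(|z|-\operatorname{Re}z)/2$ does not increase when a positive number is added to $z$, we have $|f_x(z)|\le D^{-1}e^{2\sqrt Dy}$. Cauchy's formula and Stirling's formula give
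$$
|g_x(d)|\le\frac{C\sqrt d}{D}\,e^{D/2}\int_{-\pi}^{\pi}e^{-2(y-\sqrt D/2)^2}d\varphi .
$$
The integrand is at most $I(y\le\sqrt D)+e^{-y^2/2}$, and $y\ge\sqrt d\,|\varphi|/\pi$. The integral is thus at most $C\sqrt{D/d}$. ∎

### B.2 The two parts of the estimating function

We first record that, for each $t$,
$$
E\sup_b|\bar\psi_n(t;b)-\bar\psi(t;b)|^2\le C/n.\tag{20}
$$
Indeed, $\bar\psi_n$ is bounded and the population denominator is bounded below. The difference is therefore at most a constant times the absolute errors of the sample numerator and denominator. To those errors apply the Sobolev inequality
$$
\sup_b|F(b)|^2\le C\sum_{|j|\le p}\int_{|b|\le K+1}|\partial^jF(b)|^2\,db.\tag{21}
$$
The same argument gives (20) conditionally on any one observation.

**Lemma 5** (Continuous failures). *Let $U_n^\psi(b)=\sum_i\Delta_i^\circ\{\psi(X_i,L_i)-\bar\psi_n(X_i;b)\}$. Uniformly in $b$,*
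$$
n^{-1}U_n^\psi(b)=E_n\int(\psi-\bar\psi)\,dM-\nu\{(\psi-\bar\psi)\ell\}^\top(b-\beta)+O_P(n^{-1}+|b-\beta|^2).
$$
*With probability tending to one, the eigenvalues of $-\partial_bU_n^\ell(b)$ exceed $n/C$ for all $b$.*

*Proof.* The compensators cancel, so $U_n^\psi(\beta)=\sum_i\int\{\psi(t,L_i)-\bar\psi_n(t;\beta)\}\,dM_i(t)$. By the martingale isometry and (20), replacing $\bar\psi_n$ with $\bar\psi$ changes this by a variable with bounded second moment.

The derivative $-\partial_bU_n^\psi(b)$ is the sum, over continuous failures, of the weighted risk set covariances of $\psi$ and $L$. The conditional form of (20) and Chebyshev's inequality give
$$
-n^{-1}\partial_bU_n^\psi(\beta)=\nu\{(\psi-\bar\psi)\ell\}+O_P(n^{-1/2}).
$$
The second derivatives are bounded by $Cn$, so Taylor's theorem gives the expansion. Finally, each weighted variance at $b$ is at least $e^{-2K|b-\beta|}$ times its value at $\beta$. This gives the last claim. ∎

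**Lemma 6** (Mass points). *Let $q(a,d)=a\,q_1(d)+q_2(d)$, where $q_1$ and $q_2$ vanish at zero and are bounded by $\bar g$. Put $\kappa=\sum_t\min(1,n\mu_t)$ and*
$$
a_t^P(b)=E\{\psi(t,L)\mid X=t,\Delta=1\}-\bar\psi(t;b).
$$
*Then*
$$
E\sup_b\Bigl|\sum_{t\in\mathcal J}q\{a_t^\psi(b),d_t\}-\sum_{t\in\mathcal J}Eq\{a_t^P(b),N_{n\mu_t}\}\Bigr|\le C\bar g\,(1+\sqrt\kappa+\kappa/\sqrt n).
$$
*The same bound holds if the centring terms $\bar\psi_n$ and $\bar\psi$ are omitted.*

*Proof.* First replace $\bar\psi_n$ by $\bar\psi$. The error is at most $\bar g\sum_tI(d_t\ge1)V_t$, where $V_t=\sup_b|\bar\psi_n(t;b)-\bar\psi(t;b)|$. By (20),
$$
E\{I(d_t\ge1)V_t\}\le\min\{EV_t,\ n\mu_tE(V_t\mid X_1=t,\Delta_1=1)\}\le C\min(1,n\mu_t)/\sqrt n .
$$
This accounts for the term $\kappa/\sqrt n$.

After the replacement, the summand $W_t(b)$ depends only on the observations that fail at $t$. We bound the variance of any sum of this kind. Suppose that a function $F$ of one observation vanishes off $\{X=t,\Delta=1\}$. Then $(EF)^2\le\mu_t(1-\mu_t)^{-1}\operatorname{Var}F$ by the Cauchy–Schwarz inequality. Two such functions for $t\ne t'$ have product zero. Their correlation is therefore at most $2\sqrt{\mu_t\mu_{t'}}$ in absolute value when $\mu_t,\mu_{t'}\le1/2$.

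The maximal correlation between the two coordinate sequences of independent, identically distributed pairs equals that of one pair (Witsenhausen, 1975). Hence the same bound holds for the correlation of $W_t$ and $W_{t'}$. At most one $\mu_t$ exceeds $1/2$, and $\sum_t\mu_t\le1$. Another application of Cauchy–Schwarz gives
$$
\operatorname{Var}\sum_tW_t\le C\sum_tEW_t^2.\tag{22}
$$
The variable $W_t(b)$ and its derivatives in $b$ up to order $p$ are bounded by $C\bar g\,I(d_t\ge1)$. By (21) and (22), $E\sup_b|\sum_t(W_t-EW_t)|\le C\bar g\sqrt\kappa$.

Finally, $EW_t(b)=Eq\{a_t^P(b),d_t\}$, because $q$ is affine in $a$. The binomial law with parameters $(n,\mu)$ is within $\mu$ of the Poisson law with mean $n\mu$ in total variation (Barbour and Hall, 1984). Replacing every $d_t$ by $N_{n\mu_t}$ therefore costs at most $C\bar g\sum_t\mu_t\le C\bar g$. ∎

### B.3 Proofs of Theorems 2 and 3

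Continuous failures are almost surely untied. Hence $Z_n=U_n^\ell+T_n$, where $T_n(b)=\sum_{t\in\mathcal J}g(d_t)a_t^\ell(b)$. Write $\|T_n\|=\sup_b|T_n(b)|$ and $b^*=\beta+\mathcal I^{-1}E_nS_{\rm eff}$.

With probability tending to one, $|b^*|\le K+1$, and then $|Z_n(\hat\beta_g)|\le|Z_n(b^*)|$. Lemma 5 gives $U_n^\ell(b^*)=O_P(1)$, so
$$
|U_n^\ell(\hat\beta_g)-U_n^\ell(b^*)|\le2\|T_n\|+O_P(1).
$$
The eigenvalue bound in Lemma 5 now yields
$$
\hat\beta_g-b^*=O_P\{(1+\|T_n\|)/n\}.\tag{23}
$$

*Proof of Theorem 3.* Put $B_n=\sum_t\min\{\mu_t,1/(n\log n)\}$, so that $\kappa\le B_nn\log n$. The function $\frac\pi2f_0$ vanishes at zero and is bounded by $\pi/(4D)$. Its derivative is $\frac\pi2\sin(y)/y$ with $y\ge\pi/2$, which is at most one in absolute value. Thus
$$
|Eg(N_\lambda)|\le\min\{\lambda,\pi/(4D)\},
$$
and the Poisson sum in Lemma 6 is $O(nB_n)$. By Lemma 4, $\bar g\le Cn^{1/6}$, so
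$$
\bar g\,(1+\sqrt\kappa+\kappa/\sqrt n)\le C(\kappa/\log n+n^{1/3}\log n).
$$
Hence $\|T_n\|=O_P(nB_n+n^{1/3}\log n)$, and (23) completes the proof. ∎

*Proof of Theorem 2.* Here $\|T_n\|$ is at most $2K$ times the number of mass points with $d_t=1$. That number has mean $\sum_tn\mu_t(1-\mu_t)^{n-1}$, which is at most $k$ on $\mathcal M_k$. The upper bounds follow from (23).

For sharpness, let $\psi_{\rm eff}$ refer to $P_0$. It is nonzero and has mean zero under $\nu$. Hence, for some $\iota_0>0$, the set of times with
$$
P_0\{Y(t)=1,\ \psi_{\rm eff}(t,L)>\iota_0\}>\iota_0
$$
has positive $\Lambda$-measure, and so is uncountable. Choose $k-|\mathcal J(P_0)|$ distinct such times with $P_0(X=t_j)=0$. Define $P_n$ by Lemma 2 with $\phi=0$ and $\gamma_j=n^{-1}I\{\psi_{\rm eff}(t_j,\ell)>\iota_0\}$.

Then $\operatorname{dist}(P_n,P_0)=O(k/n)$, and $\iota_0/2\le n\mu_{t_j}\le1$ for large $n$. By (22), at least $k/C$ of these points are singletons with probability tending to one. The estimator is consistent, and $\bar L_n$ converges uniformly in $(t,b)$ by the uniform Glivenko–Cantelli theorem. Each such singleton therefore contributes at least $\iota_0/2$ to $c^\top\mathcal I^{-1}T_n(\hat\beta_{\rm disc})$ with probability tending to one. The original mass points contribute $O(1)$.

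The function $Z_n$ is the gradient of a concave function. By Lemma 5 and $\|T_n\|=o(n)$, it has a root in the ball with probability tending to one. Expanding $Z_n(\hat\beta_{\rm disc})=0$ by Lemma 5 gives
$$
\hat\beta_{\rm disc}-b^*=n^{-1}\mathcal I^{-1}T_n(\hat\beta_{\rm disc})+O_P(n^{-1}+k^2/n^2).
$$
The last term is $o_P(k/n)$, which proves the claim. ∎

### B.4 Proof of Theorem 4

Fix a small $\varepsilon>0$. The constants $C$ below do not depend on $\varepsilon$. Choose $n_0\to\infty$ with $n_0=o(n)$ and $k=o(n_0\log n_0)$, and set aside two pilot samples of size $n_0$.

**Step 1: choosing $\psi$.** Use the first pilot sample to divide $(0,\tau]$ into at most $\varepsilon^{-1}+2$ intervals, on each of which the sample mean of $Y(t)$ varies by at most $\varepsilon$. With probability tending to one, $EY(t)$ varies by at most $2\varepsilon$ on each. Divide the covariate ball into finitely many sets of diameter at most $\varepsilon$. Call the products of the intervals and these sets *cells*.

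From the second pilot sample, compute $\tilde\beta_{n_0}$. Estimate the $\nu$-mass of each cell by the positive part of
$$
\frac1{n_0}\sum_{i:\Delta_i=1}\frac{g(d_{X_i})}{d_{X_i}}\,I\{(X_i,L_i)\in\text{cell}\},
$$
using the weights of Section 4.2 at sample size $n_0$. The uncentred form of Lemma 6 and the bounds in the proof of Theorem 3 show that these estimates are consistent uniformly over $\mathcal M_k$. Let $\hat\nu$ place each estimated mass at one point of its cell.

Among functions $\psi$ that are constant on cells, minimize $u_n\hat\nu(\psi^2)^{1/2}+v_n\rho(\psi)$ subject to
$$
|\psi|\le C_0,\qquad|\hat\nu(\psi\ell)-c|\le\sqrt\varepsilon,\qquad\sup_t|\bar\psi_{n_0}(t;\tilde\beta_{n_0})|\le\sqrt\varepsilon .
$$
In this program, $\rho$ is computed from the values on all cells. Let $\psi$ be a measurable choice of minimizer, and let $(\varrho,x)$ attain its norm. If the program is infeasible, define the estimator arbitrarily.

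To bound the minimum, take $\psi_1\in\Psi(P)$ whose objective in (3) is at most $(1+\varepsilon)R_n(P)$ and at most that of $\psi_{\rm eff}$. Since $\psi_{\rm eff}$ minimizes $\|\cdot\|_2$, it follows that $\rho(\psi_1)\le C_0$.

Let $\psi_2$ be the $\nu$-average of $\psi_1$ on each cell, and zero on null cells. Averaging increases neither norm, and $|\nu(\psi_2\ell)-c|\le C\varepsilon$. On each time interval, $\bar\psi_2$ varies by at most $C\varepsilon$, and it either has $\nu$-average zero or vanishes identically. Hence $\sup_t|\bar\psi_2(t)|\le C\varepsilon$.

The number of cells is bounded, so the pilot risk set means converge uniformly in $t$ and over the functions in the program. Thus $\psi_2$ is feasible with probability tending to one. With probability tending to one, the minimizer then satisfies
$$
|\nu(\psi\ell)-c|\le2\sqrt\varepsilon,\qquad\sup_t|\bar\psi(t)|\le2\sqrt\varepsilon,\qquad u_n\|\psi\|_2+v_n\varrho\le(1+C\varepsilon)R_n(P).\tag{24}
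$$

**Step 2: the contribution of the mass points.** Condition on pilot samples satisfying (24). Compute $\tilde\beta$ and (7) from the remaining $n'=n-2n_0\sim n$ observations, using in $q$ and in the last term of (7) the value
$$
D=(1-\varepsilon)\log\max(k,n^{1/3}).
$$
By Lemma 4,
$$
Eq(a,N_\lambda)+\frac{\varrho x}{2D}=\frac{\varrho}{2D}\Bigl[\{1-\chi(a)\}\cos\sqrt{4D\lambda+\vartheta^2}-\chi(a)\cos\sqrt{4D\lambda+(\pi-\vartheta)^2}\Bigr].\tag{25}
$$
For $a\in[-\varrho s(x),\varrho s(-x)]$ we have $0\le\chi(a)\le1$, so (25) is at most $\varrho/(2D)$ in absolute value. The slope of $\varrho\chi$ is $1/\{s(x)+s(-x)\}\le1$, by concavity of $s$.

By (24) and the consistency of $\tilde\beta$, every $a_t^P(\tilde\beta)$ is within $C\sqrt\varepsilon$ of this interval, with probability tending to one. Add fictitious mass points with $\lambda=0$ and $a=0$ until there are exactly $k$, and sum (25) over them. The Poisson sum in Lemma 6 plus $k\varrho x/(2D)$ is then at most $k(\varrho+C\sqrt\varepsilon)/(2D)$ in absolute value.

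The error in Lemma 6 has $\kappa\le k$ and $\bar g\le C\max(k,n^{1/3})^{(1-\varepsilon)/2}$. It is $o(k/\log k)$ when $k\ge n^{1/3}$, and $o(\sqrt n)$ otherwise. In both cases it is $o(nR_n)$.

**Step 3: conclusion.** Since $q(a,1)=a$, the continuous failures contribute $U_{n'}^\psi(\tilde\beta)$ to the bracket in (7). Theorem 3 gives $\tilde\beta-\beta=O_P(R_n)$. Combining Lemma 5, (24) and Step 2,
$$
\Bigl|\hat\theta_n^*-\theta-E_{n'}\!\int(\psi-\bar\psi)\,dM\Bigr|\le v_n\varrho+C\sqrt\varepsilon\,\bigl(R_n+|\tilde\beta-\beta|\bigr)+o_P(R_n).\tag{26}
$$

The summands $\int(\psi-\bar\psi)\,dM$ are bounded. Their variance is at most $\|\psi\|_2^2$, and (24) bounds it away from zero. By the Berry–Esseen theorem and (4), their mean exceeds $u_n\|\psi\|_2+\eta R_n/2$ with probability at most
$$
1-\Phi\{z_\alpha(1+\eta/C)\}+o(1).
$$
The limit is strictly less than $\alpha$ and does not depend on $\varepsilon$. The same bound holds for the lower tail.

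The ratio $|\tilde\beta-\beta|/R_n$ is uniformly tight and does not depend on $\varepsilon$. By taking $\varepsilon$ small, we can therefore make the right side of (26) at most $v_n\varrho+\eta R_n/4$, except with arbitrarily small limiting probability. For small $\varepsilon$, (24) also gives $u_n\|\psi\|_2+v_n\varrho\le(1+\eta/4)R_n$. Each tail of $\hat\theta_n^*-\theta$ beyond $(1+\eta)R_n(P)$ thus has limiting probability strictly below $\alpha$, uniformly over $\mathcal M_k$. ∎
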